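\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{asmp}{Assumption}
\newtheorem{conj}{Conjecture}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}[lemma]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\cK}{\mathcal K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sos}{\le_{\rm sos}}
\DeclareMathOperator{\tr}{tr}

\title{The Optimal Rate of Backdoor Leakage\\ in Continual Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated models are trained for a long time on updates from untrusted clients. Wang, Hayase, Fanti and Oh observed that standard defenses eventually admit a backdoor in this regime, because their small errors add up. They named the effect \emph{backdoor leakage}. We determine how much leakage is unavoidable. In our model the clients are anonymous, the honest distribution drifts arbitrarily, and the adversary corrupts new clients in every round. Leakage is the total aggregation error over $T$ rounds along a direction in which honest updates do not vary. We prove that every memoryless aggregation rule leaks $\Omega(T)$. Under a fourth-moment condition, and for a small constant fraction of corruptions, we give a polynomial-time rule that leaks $\widetilde O(T^{3/4})$ and an inefficient rule that leaks $\widetilde O(T^{1/2})$. Neither rule knows the trigger, and the number of clients they need per round does not depend on the dimension. The exponent $1/2$ is optimal. The exponent $3/4$ is optimal for polynomial time under the planted sparse vector conjecture.
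\end{abstract}

\section{Introduction}

In federated learning (FL), a server trains a model by averaging updates that clients compute on private data. A malicious client can use its update to plant a backdoor, so that inputs carrying a chosen trigger are misclassified.

Consider a digit classifier whose clean images all have a blank corner. The weights that read this corner get no signal from honest clients. An attacker who marks the corner can push those weights a little in each round, and no honest update will push them back. Such unused directions are a known source of backdoors \cite{manoj}, and practical attacks aim at them on purpose \cite{neurotoxin}.

Wang, Hayase, Fanti and Oh \cite{shadow} tested eight defenses over long training runs and found that all of them eventually fail, even when only $3\%$ of the clients are malicious. They attributed this \emph{backdoor leakage} to the poison that escapes the defense in each round. They concluded that a single model should not be trusted once it has been trained for too long, and proposed a second model that is repeatedly retrained from scratch and stopped early.

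Three constraints make leakage hard to prevent. \textbf{(1) Each round has far fewer clients than the model has parameters}, so one round does not reveal which directions are unused. \textbf{(2) The honest distribution drifts}, so pooling rounds does not give its covariance. \textbf{(3) The corrupted clients change from round to round}, so reputations are useless. We ask whether, under these constraints, \emph{every defense must leak at a constant rate.}

\paragraph{Contributions.}
We show that the answer is no, and we find the optimal growth of leakage with the number of rounds $T$. The table suppresses logarithmic factors and the dependence on the numbers of honest and corrupted clients.

\begin{center}
\begin{tabular}{lll}
\toprule
Aggregation rules & Upper bound & Lower bound\\
\midrule
Memoryless & $T$ (trivial) & $T$ (Theorem~\ref{thm:lower}a)\\
Polynomial time & $T^{3/4}$ (Theorem~\ref{thm:main}) & $T^{3/4-o(1)}$, conditional (Theorem~\ref{thm:hard})\\
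Unrestricted & $T^{1/2}$ (Theorem~\ref{thm:sqrt}) & $T^{1/2}$ (Theorem~\ref{thm:lower}b)\\
\bottomrule
\end{tabular}
\end{center}

The first row proves the observation of \cite{shadow} for all rules that treat each round separately. If such a rule makes progress along the true gradient, an attacker can make it drift proportionally along a trigger.

The second row is a new defense, a variant of Krum \cite{krum} that measures distances in a norm learned online. Over an \emph{infinite} run, it accepts only boundedly many updates that push an unused direction by any given amount. Its guarantee covers all directions at once and degrades with the honest variation in each. As a consequence, a single network can be trained forever with weight decay while its first layer stays nearly blind to triggers orthogonal to the clean inputs (Corollary~\ref{coro:network}).

\subsection{Related Work}

Earlier guarantees fall into three groups, and each gives up at least one of the constraints above.

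(1) \emph{Per-round defenses} include Krum \cite{krum}, the geometric median \cite{rfa}, clipping \cite{sun}, and SPECTRE \cite{spectre} refitted to the gradients of each round. Attacks that hide in high-dimensional noise defeat particular rules of this kind \cite{hidden,little}. Theorem~\ref{thm:lower} applies to every such rule, and its attack uses a direction with no honest noise. The analysis in \cite{shadow} reduces the poisoned fraction of one round from $\alpha$ to $O(\alpha^m)$. It assumes well-separated Gaussian poisons and $\widetilde\Omega(d^2/\alpha^3)$ clients per round in dimension $d$.

(2) \emph{Direction-dependent estimators} have an error along each direction that scales with the standard deviation in that direction. The robust estimators of \cite{dkk,kss} achieve this with polynomially many samples in $d$, all from one distribution. The estimator of \cite{lugosi} allows fewer samples at the price of an additive term, which would be paid again in every round. A streaming method for robust covariance estimation and outlier detection is given in \cite{guillot}. Our rules never estimate the honest covariance.

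(3) \emph{Defenses that use history} typically track client identities \cite{alistarh,history}. The closest in aim is online robust mean estimation \cite{kane}, which bounds the total Euclidean error when the corrupted clients are fixed. A limited number of identity changes is allowed in \cite{dorfman}. Without identities, a bias proportional to the honest noise cannot be removed \cite{history}. We show that, up to a term that vanishes on average, the bias can be confined to the directions that carry the noise. Limits on regularization as a defense in continual learning appear in \cite{hu}.

We borrow several tools. Fourth moments as a certificate of robustness come from \cite{dkk,kss}, and matrix exponential weights were used to filter a fixed dataset in \cite{que,hlz}. Meeting many constraints on average by meeting one mixture of them per round is Blackwell's idea \cite{blackwell}. The identity behind Theorem~\ref{thm:lower} is related to fingerprinting arguments in privacy \cite{trace}.

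\section{Problem Statement}

Training proceeds in rounds $t=1,2,\dots$. In round $t$, a distribution $P_t$ on the unit ball of $\R^d$, $d\ge2$, is chosen as an arbitrary function of the past. It is the law of the clipped update of a randomly selected honest client. It therefore reflects the current model, the current data, and the differences between clients. Write $\mu_t$ and $\Sigma_t$ for its mean and covariance, and $\sigma_t(v)^2=v^\top\Sigma_tv$. Given the past, the \emph{clean reports} $x^*_{t,1},\dots,x^*_{t,n}$ are drawn independently from $P_t$. The server does not know $P_t$.

\paragraph{Adversarial Model.}
The adversary sees the past, the server's state, and the clean reports of the current round. It chooses $f\ge1$ of these reports and replaces them with arbitrary vectors in the unit ball. Let $\alpha=f/n<1/2$, and let $G_t$ be the set of the other $n-f$ indices. The server receives the resulting reports $x_{t,1},\dots,x_{t,n}$, and its \emph{aggregator} outputs a vector $\hat\mu_t$ in the unit ball. An aggregator is \emph{memoryless} if $\hat\mu_t$ depends only on $t$, the current reports, and independent randomness. An \emph{instance} consists of a rule for choosing the $P_t$ and an adversary.

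\paragraph{Metrics.}
The error in round $t$ is measured against federated averaging without an attack:
\[
e_t=\hat\mu_t-\frac1n\sum_{i=1}^nx^*_{t,i}.
\]
A unit vector $v$ is \emph{quiet} up to round $T$ if $\sigma_t(v)=0$ for all $t\le T$. The \emph{leakage} is
\[
\Lambda_T=\sup\Big\{\sum_{t\le T}|\ip{e_t}{v}|\;:\;v\text{ is quiet up to round }T\Big\},
\]
with $\sup\emptyset=0$. For a general direction we compare the error with the honest spread
\[
s_t(v)=\Big(\frac1{n^2}\sum_{i,j}\ip{x^*_{t,i}-x^*_{t,j}}{v}^4\Big)^{1/4}.
\]
Almost surely, $s_t$ vanishes on all quiet directions. Throughout, $C$ denotes an absolute constant that may change from line to line.

\section{Design}

Our aggregators select a set $S_t$ of $n-f$ reports and output their average. Any such rule satisfies $\|e_t\|\le4\alpha$, because the two averages share at least $1-2\alpha$ of their weight. The selection is guided by three observations.

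\paragraph{Insight 1: One round cannot expose a trigger.}
When $n\ll d$, each honest report has a component that no other report shares. A malicious client can point this component at the trigger without changing any length or angle among the reports. The attack becomes visible only because the same direction recurs.

\paragraph{Insight 2: Leakage forces high kurtosis.}
For a set $S$ of reports from one round, define
\[
a_S(v)=\Big(\frac1{n^2}\sum_{i,j\in S}\ip{x_i-x_j}{v}^4\Big)^{1/4},\qquad
b_S(v)=\Big(\frac1{n^2}\sum_{i,j\in S}\ip{x_i-x_j}{v}^2\Big)^{1/2}.
\]
If only malicious reports vary along $v$, then $b_S(v)^4=O(\alpha)\,a_S(v)^4$. For honest reports and a direction fixed in advance, the two quantities are comparable. It is therefore enough to keep $\sum_t\big(a_{S_t}(v)^4-Kb_{S_t}(v)^4\big)$ bounded above for every $v$, with a suitable constant $K$. Each term compares a round with itself, so drift does not interfere.

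\paragraph{Insight 3: One test per round suffices.}
When $n\ll d$, even honest reports have high kurtosis in some direction. However, they pass on average any mixture of directional tests that is chosen before they are drawn. We let an online learner choose this mixture, and its regret bound controls every direction over time.

\subsection{Krum with a Learned Norm}

To make the learner efficient, we relax mixtures of directions in a standard way. For quartic forms $p,q$ in $v$, write $p\sos q$ if $q-p$ is a sum of squares of quadratic forms. A \emph{pseudo-expectation} is a linear functional $\pE$ on quartic forms that is nonnegative on squares and satisfies $\pE\|v\|^4=1$. We identify it with the operator $X$ on symmetric $d\times d$ matrices given by
\[
\ip{U}{XU'}=\pE\,(v^\top Uv)(v^\top U'v).
\]
These operators are positive semidefinite with trace one, and they form a compact convex set $\cK$. Evaluation at a unit vector gives a rank-one element of $\cK$. Averaging over the sphere gives a positive definite element.

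With $Y_{ij}=(x_i-x_j)(x_i-x_j)^\top$, let
\[
A_S=\frac1{n^2}\sum_{i,j\in S}Y_{ij}\otimes Y_{ij},\qquad
B_S=\Big(\frac1{n^2}\sum_{i,j\in S}Y_{ij}\Big)\otimes\Big(\frac1{n^2}\sum_{i,j\in S}Y_{ij}\Big),
\]
where $Y\otimes Y$ is the operator $U\mapsto\ip{Y}{U}Y$. Then $\ip{X}{A_S}=\pE a_S^4$ and $\ip{X}{B_S}=\pE b_S^4$, and both operators lie between $0$ and $16I$. Let $H(X)=-\tr(X\log X)$.

\begin{algorithm}[ht]
\caption{Krum with a learned norm}\label{alg:main}
\SetKwInOut{Input}{input}
\Input{number of corruptions $f$, kurtosis bound $\kappa\ge3$}
$K\leftarrow128\kappa$;\quad $N_0\leftarrow0$;\quad $Z_0\leftarrow0$\;
\For{each round $t=1,2,\dots$}{
$X_t\leftarrow\arg\max_{X\in\cK}\ \ip{X}{N_{t-1}}+H(X)$, with pseudo-expectation $\pE_t$\;
Receive the reports $x_1,\dots,x_n$\;
Choose $c\in[n]$ and $S_t\subset[n]$ with $|S_t|=n-f$ to minimize $\sum_{i\in S_t}\pE_t\ip{x_i-x_c}{v}^4$\;
Output $\hat\mu_t\leftarrow\frac1{n-f}\sum_{i\in S_t}x_i$\;
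$M_t\leftarrow(A_{S_t}-KB_{S_t})/(128K)$\;
$N_t\leftarrow N_{t-1}+M_t$;\quad $Z_t\leftarrow Z_{t-1}+\log\tr(X_te^{M_t})$\;
}
\end{algorithm}

The selection step tries each center $c$ and sorts the reports by their distance from it. Computing $X_t$ is a convex program, and round $t$ can be implemented in time $\mathrm{poly}(n,d,\log t)$ (Appendix~\ref{app:time}). The number $Z_t$ plays no part in the selection. It serves as a certificate.

\section{Analysis}

Some condition on the honest clients is needed, since a feature held by a very small minority of them looks like a trigger \cite{tails}. We use certifiable hypercontractivity \cite{kss}.

\begin{asmp}\label{asmp:sos}
For every $t$, $\ \E_{x\sim P_t}\ip{x-\mu_t}{v}^4\sos\kappa\,\sigma_t(v)^4$.
\end{asmp}

This condition is affine invariant, allows singular covariances, and places no limit on drift. It holds with a dimension-free $\kappa$ for linear images of independent coordinates of bounded kurtosis. It also holds for every law that is sub-Gaussian relative to its own covariance \cite{dhpt}. Averaging $p$ independent samples replaces $\kappa$ with $3+(\kappa-3)/p$. Under the assumption, $s_t(v)^4$ has conditional mean at most $4\kappa\sigma_t(v)^4$.

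\begin{thm}[Leakage in polynomial time]\label{thm:main}
Let $\kappa\ge3$ and $\alpha\le1/(1024\kappa)$. For arbitrary clean reports and corruptions, Algorithm~\ref{alg:main} satisfies, for all $T$ and all unit vectors $v$,
\begin{equation}\label{eq:main}
\sum_{t\le T}\ip{e_t}{v}^4\le C\kappa\alpha^3\Big(\sum_{t\le T}s_t(v)^4+\log d+\max\{Z_T,0\}\Big).
\end{equation}
Under Assumption~\ref{asmp:sos}, $\Pr(\sup_TZ_T\ge z)\le e^{-z}$ for all $z>0$, and the following hold.
\begin{enumerate}
\item[(a)] For every $T$, $\ \E\Lambda_T\le C(\kappa\alpha^3\log d)^{1/4}\,T^{3/4}$.
\item[(b)] With probability at least $1-\beta$, for every $v$ that stays quiet and every $\tau>0$, the entire infinite run accepts at most $C\kappa n\log(d/\beta)/\tau^4$ reports with $|\ip{x_{t,i}-\mu_t}{v}|\ge\tau$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:main}. The first term of \eqref{eq:main} corresponds to an error of order $\alpha^{3/4}\sigma_t(v)$ per round. This is the usual rate for one-dimensional robust estimation under a fourth-moment bound, which a server would obtain if it were told $v$. The other terms are the price of not knowing $v$, and they do not grow with $T$. Since the server computes $Z_T$, it retains a valid bound even when Assumption~\ref{asmp:sos} fails.

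Now consider any network that depends on its input $\mathbf z$ only through a first layer $W\mathbf z$. Its parameters $\theta\in\R^d$ include $W$, and the clean reports are loss gradients, rescaled if necessary to lie in the unit ball. Let $\Pi$ be the projection onto a subspace orthogonal to all inputs that honest clients can hold. The server does not know $\Pi$.

\begin{coro}[One model, trained forever]\label{coro:network}
Suppose the hypotheses of Theorem~\ref{thm:main} and Assumption~\ref{asmp:sos} hold. Let $\theta_{t+1}=(1-\eta\lambda)\theta_t-\eta\hat\mu_t$, where $\eta,\lambda>0$ and $\eta\lambda\le1$. Reset the state of Algorithm~\ref{alg:main}, but not the model, every $\lceil1/(\eta\lambda)\rceil$ rounds. Then for every $t$,
\[
\E\|W_{t+1}\Pi\|_{\rm op}\le(1-\eta\lambda)^t\|W_1\Pi\|_{\rm op}+\frac C\lambda\big(\kappa\alpha^3\,\eta\lambda\log d\big)^{1/4}.
\]
\end{coro}

A trigger $\boldsymbol\delta$ in the range of $\Pi$ affects the network only through $W\boldsymbol\delta$. The attacker's contribution to this vector thus tends to zero with the step size, uniformly in time and for every target label.

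\paragraph{The optimal rate.}
Without a limit on computation, a weaker assumption gives a better rate. For $J\subset[n]$, let $a^*_J$ denote $a_J$ computed from the clean reports.

\begin{asmp}\label{asmp:spread}
There is a known $L\ge1$ such that, for every $t$ and $v$ and conditionally on the past,
$\ \E\,s_t(v)\le L\,\E\min_{|J|=n-2f}a^*_J(v)$.
\end{asmp}

Assumption~\ref{asmp:sos} with $\alpha\le1/(1024\kappa)$ implies this condition. It also holds for log-concave $P_t$ whenever $n\ge2f+2$, with $L$ depending only on $\alpha$ (Lemma~\ref{lem:spread}). The next result therefore reaches corruption rates arbitrarily close to $1/2$, and rounds with as few as four clients.

\begin{thm}[Leakage without computational limits]\label{thm:sqrt}
For every $T\ge2$ there is an aggregator with the following property. Under Assumption~\ref{asmp:spread}, with probability at least $1-\beta$, all unit vectors $v$ satisfy
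\[
\sum_{t\le T}|\ip{e_t}{v}|\le\frac{CL\alpha^{3/4}}{(1-2\alpha)^{1/4}}\Big(\sum_{t\le T}s_t(v)+\sqrt T\log^{3/2}(nT)+\sqrt{T\log(1/\beta)}\Big).
\]
\end{thm}

This bound does not involve the dimension. Its proof is in Appendix~\ref{app:sqrt}.

\paragraph{Lower bounds.}
The next theorem uses random instances that satisfy Assumption~\ref{asmp:sos} with $\kappa=3$.

\begin{thm}[Unavoidable leakage]\label{thm:lower}
There are absolute constants $C_0,C_1$ such that the following hold.
\begin{enumerate}
\item[(a)] Let $d\ge n^{C_1}$. There is a random instance without drift, with orthogonal quiet directions $u,v$ and honest mean $u/2$, on which every memoryless aggregator satisfies, for all $t$,
\begin{equation}\label{eq:identity}
\Big|\E\ip{\hat\mu_t}{v}-\frac{\sqrt f}{n}\,\E\ip{\hat\mu_t}{u}\Big|\le n^{C_0}d^{-1/3}.
\end{equation}
Moreover, $\E\Lambda_T\ge\frac{\sqrt f}{8n}\,T$ for all $T$.
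\item[(b)] Let $d\ge Tn^{C_1}$. There is a random instance on which every aggregator has $\E\Lambda_T\ge\frac{\sqrt f}{8n}\sqrt T$.
\end{enumerate}
\end{thm}

In part (a), every clean report is orthogonal to $v$. Still, the expected displacement of the model along $v$ is about $\sqrt f/n$ times its displacement along the true gradient. Changing the step size, applying weight decay, or adding zero-mean noise leaves this ratio unchanged.

The gap between Theorems~\ref{thm:main} and~\ref{thm:sqrt} is explained by the problem of detecting a planted sparse vector. Mao and Wein \cite{maowein} support the following conjecture with a lower bound against low-degree polynomials. Related statistical query lower bounds appear in \cite{dks}.

\begin{conj}[Planted sparse vector]\label{conj}
Fix $\rho\in(0,1)$ and $\varepsilon>0$. No randomized polynomial-time test, given at most $d^{2-\varepsilon}$ independent samples, distinguishes the following cases with error probability $o(1)$.
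\begin{itemize}
\item \emph{Null:} each sample is $\mathcal N(0,I_d)$.
\item \emph{Planted:} for one uniformly random unit vector $v$, each sample is $z^\perp+\rho^{-1/2}bg\,v$. Here $z^\perp\sim\mathcal N(0,I_d-vv^\top)$, $b\sim\mathrm{Bernoulli}(\rho)$ and $g\sim\mathcal N(0,1)$ are independent.
\end{itemize}
\end{conj}

\begin{thm}[Conditional optimality of the exponent $3/4$]\label{thm:hard}
Fix $\alpha_0\in(0,1/2)$ and $\gamma\in(0,1/6)$. Let $n=\lceil12\alpha_0^{-1}\log T\rceil$, $f=\lfloor\alpha_0n\rfloor$ and $d=\lceil T^{1/2+\gamma}\rceil$. If Conjecture~\ref{conj} holds, then no polynomial-time aggregator achieves $\E\Lambda_T\le T^{3/4-\gamma}$, for all large $T$, on all instances that satisfy Assumption~\ref{asmp:sos} with $\kappa=4$.
\end{thm}

All four theorems apply when $\alpha$ is a small constant, $n$ is as in Theorem~\ref{thm:hard}, and $d$ ranges up to a polynomial in $T$. In this common regime the worst-case exponents are $1$, $3/4$ (conditionally) and $1/2$.

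\section{Conclusion}

Leakage at a constant rate is unavoidable for memoryless defenses. A server that remembers suspicious directions can drive the rate to zero, even with drifting data, anonymous clients and small rounds.

Our results are theoretical and have limits. Algorithm~\ref{alg:main} stores order $d^4$ numbers and needs individual reports, and we have not optimized its constants. Triggers along directions with large honest variance are controlled only in proportion to that variance. Two questions remain open: the optimal dependence on $n$, and the best polynomial-time exponent as $\alpha$ approaches $1/2$.

\appendix
\section*{Appendix}
\section{Complete Proofs}

When a single round is under discussion we drop the index $t$. We write $b_*$ for $b_{[n]}$ computed from the clean reports.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use three lemmas. The first relates the accepted reports to the clean ones. The second bounds the accumulated kurtosis by $Z_T$. The third shows that $e^{Z_T}$ is a supermartingale.

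\begin{lemma}[Comparison with the clean reports]\label{lem:compare}
For every $\alpha<1/2$ and every set $S$ of $n-f$ reports, the error $e$ of their average satisfies
\begin{equation}\label{eq:error}
|\ip ev|\le2\alpha^{3/4}(1-2\alpha)^{-1/4}\big(a_S(v)+s(v)\big)
\end{equation}
for all $v$. Moreover,
\begin{align}
b_S(v)^4&\le2s(v)^4+4\alpha\,a_S(v)^4\quad\text{for all }v,\label{eq:upper}\\
b_*^4&\sos2b_S^4+8\alpha\,s^4.\label{eq:lower}
\end{align}
\end{lemma}

\begin{lemma}[Potential]\label{lem:potential}
For every $T$ and every $X\in\cK$, $\ \ip{X}{N_T}\le2\log d+Z_T$.
\end{lemma}

\begin{lemma}[One round]\label{lem:round}
Under Assumption~\ref{asmp:sos}, and with $\alpha\le1/(1024\kappa)$, the conditional mean of $\tr(X_te^{M_t})$ given the past is at most $1$.
\end{lemma}

Apply Lemma~\ref{lem:potential} to evaluation at $v$:
\[
\sum_{t\le T}\big(a_{S_t}(v)^4-Kb_{S_t}(v)^4\big)\le128K(2\log d+Z_T).
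\]
Since $4\alpha K\le1/2$, inequality \eqref{eq:upper} gives $a_S^4-Kb_S^4\ge\frac12a_S^4-2Ks^4$. Hence
\begin{equation}\label{eq:accepted}
\sum_{t\le T}a_{S_t}(v)^4\le4K\sum_{t\le T}s_t(v)^4+256K(2\log d+Z_T).
\end{equation}
Combining this with the fourth power of \eqref{eq:error} proves \eqref{eq:main}.

By Lemma~\ref{lem:round}, $e^{Z_T}$ is a nonnegative supermartingale that starts at $1$. Ville's inequality gives the tail bound on $\sup_TZ_T$. For quiet $v$ the terms $s_t(v)$ vanish, so H\"older's inequality gives
\[
\Lambda_T\le T^{3/4}\big(C\kappa\alpha^3(\log d+\max\{Z_T,0\})\big)^{1/4}.
\]
Taking expectations proves (a).

For (b), let $v$ be quiet. The set $S_t\cap G_t$ has at least $n/2$ elements, and each of these reports has projection $\ip{\mu_t}{v}$. Thus $a_{S_t}(v)^4\ge\frac1n\sum_{i\in S_t}\ip{x_{t,i}-\mu_t}{v}^4$. Substitute this into \eqref{eq:accepted} on the event $\sup_TZ_T\le\log(1/\beta)$, and let $T\to\infty$. \qed

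\subsubsection{Proof of Lemma~\ref{lem:compare}}

Let $J=S\cap G$, so that $|J|\ge n-2f$ and $|S\setminus J|\le f$. The averages over $S$ and over $J$ differ by
\[
\frac1{|S||J|}\sum_{i\in S\setminus J,\ j\in J}(x_i-x_j).
\]
By H\"older's inequality, the projection of this vector on $v$ has absolute value at most
\[
\frac{(f|J|)^{3/4}n^{1/2}}{|S||J|}\,a_S(v)\le2\alpha^{3/4}(1-2\alpha)^{-1/4}a_S(v).
\]
The same argument compares the average over $J$ with the average of all $n$ clean reports. It gives the bound $(2\alpha)^{3/4}(1-2\alpha)^{-1/4}s(v)$. Adding the two bounds proves \eqref{eq:error}.

Next, write $b_S^2=b_J^2+r$, where $r$ collects the ordered pairs outside $J\times J$. There are at most $2\alpha n^2$ such pairs. For quadratic forms $p_1,\dots,p_m$ we have
\[
m\sum_kp_k^2-\Big(\sum_kp_k\Big)^2=\sum_{k<l}(p_k-p_l)^2.
\]
Therefore $r^2\sos2\alpha a_S^4$, and $b_S^4\sos2b_J^4+4\alpha a_S^4$. Since $b_J\le a_J\le s$ pointwise, \eqref{eq:upper} follows.

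Among the clean reports, at most $4\alpha n^2$ pairs lie outside $J\times J$. The same argument gives $b_*^4\sos2b_J^4+8\alpha s^4$. Finally, $b_S^4-b_J^4=r(b_S^2+b_J^2)$ is a product of sums of squares. This proves \eqref{eq:lower}. \qed

\subsubsection{Proof of Lemma~\ref{lem:potential}}

Let $\Psi(N)=\max_{X\in\cK}\ip XN+H(X)$. The maximizer $X_t$ is positive definite, because $\cK$ contains a positive definite element and $H$ has infinite slope from a singular point toward it. First-order optimality gives $\ip{X-X_t}{N_{t-1}-\log X_t}\le0$ for all $X\in\cK$. Equivalently,
\[
\ip{X}{N_{t-1}}\le\Psi(N_{t-1})+\ip{X}{\log X_t}.
\]
Add $\ip{X}{M_t}+H(X)$ to both sides and maximize over $X$. The Gibbs variational principle and the Golden--Thompson inequality give
\[
\Psi(N_t)-\Psi(N_{t-1})\le\log\tr e^{\log X_t+M_t}\le\log\tr(X_te^{M_t}).
\]
Now sum over $t$, and use $\Psi(0)\le2\log d$ and $H\ge0$. \qed

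\subsubsection{Proof of Lemma~\ref{lem:round}}

Condition on the past, so that $\pE$ and $P$ are fixed, and let $q=\pE\sigma^4$.

Consider the choice $S=G$ with a center drawn uniformly from $G$. Its average score is at most $n^2\pE s^4/(n-f)$, so the minimum score found by the algorithm obeys the same bound. For linear forms $y,y'$ we have $(y-y')^4\sos8y^4+8y'^4$, since a nonnegative binary form is a sum of squares. Hence the selected set satisfies
\begin{equation}\label{eq:krum}
\pE a_S^4\le\frac{16(n-f)}{n^2}\sum_{i\in S}\pE\ip{x_i-x_c}{v}^4\le16\,\pE s^4.
\end{equation}

As polynomials in $v$,
\[
\E s^4=\Big(1-\frac1n\Big)\big(2\,\E_{x\sim P}\ip{x-\mu}{v}^4+6\sigma^4\big)\sos4\kappa\sigma^4,\qquad
\E b_*^2=2\Big(1-\frac1n\Big)\sigma^2.
\]
The map $p\mapsto\pE p^2$ is convex on quadratic forms, so $\E\,\pE b_*^4\ge4(1-1/n)^2q$. Inequalities \eqref{eq:krum} and \eqref{eq:lower} hold for every action of the adversary. Since $n\ge1/\alpha\ge1024\kappa$, they give
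\begin{equation}\label{eq:moments}
\E\,\pE a_S^4\le64\kappa q,\qquad
\E\,\pE b_S^4\ge\big(2(1-1/n)^2-16\alpha\kappa\big)q\ge q.
\end{equation}

We have $\|M\|_{\rm op}\le1/8$ and
\[
(A_S-KB_S)^2\preceq2A_S^2+2K^2B_S^2\preceq32A_S+32K^2B_S.
\]
It follows that
\[
e^M\preceq I+M+M^2\preceq I+\frac1{128K}\Big(\frac54A_S-\frac34KB_S\Big).
\]
By \eqref{eq:moments}, $\E\tr(Xe^M)\le1+(80\kappa-96\kappa)q/(128K)\le1$. \qed

\subsubsection{Running time}\label{app:time}

It suffices to use any $X_t'\in\cK$ within $t^{-2}$ of $X_t$ in trace norm. Lemma~\ref{lem:round} holds for every element of $\cK$ determined by the past. Replacing $X_t$ with $X_t'$ changes $\log\tr(X_te^{M_t})$ by $O(t^{-2})$, so Lemma~\ref{lem:potential} changes only by an additive constant. Entropy is $1$-strongly concave in trace norm, so an objective error of $t^{-4}/2$ is enough. The set $\cK$ is defined by one semidefinite constraint and $\mathrm{poly}(d)$ linear equations. Within its affine hull, it contains a ball of radius $1/\mathrm{poly}(d)$ around the spherical average. The ellipsoid method therefore finds $X_t'$ in time $\mathrm{poly}(d,\log t)$.

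\subsection{Proof of Corollary~\ref{coro:network}}

The $W$-block of a clean report is a sum of matrices $w\mathbf z^\top$ with $\Pi\mathbf z=0$. Let $p$ and $\boldsymbol\delta=\Pi\boldsymbol\delta$ be unit vectors, and let $v$ equal $p\boldsymbol\delta^\top$ on the $W$-block and zero elsewhere. Every clean report is orthogonal to $v$. Thus $v$ is quiet, $\ip{\hat\mu_k}{v}=\ip{e_k}{v}$, and
\[
p^\top W_{t+1}\boldsymbol\delta=(1-\eta\lambda)^tp^\top W_1\boldsymbol\delta-\eta\sum_{k\le t}(1-\eta\lambda)^{t-k}\ip{e_k}{v}.
\]
Split the sum at the resets, into blocks of at most $T=\lceil1/(\eta\lambda)\rceil\le2/(\eta\lambda)$ rounds. The discount factor is at most $1$ on the current block, and at most $e^{1-j}$ on the $j$-th block before it. Take the supremum over $p$ and $\boldsymbol\delta$, and apply Theorem~\ref{thm:main}(a) to each block. The expected contribution of the sum is at most $C\eta(\kappa\alpha^3\log d)^{1/4}T^{3/4}$, which gives the stated bound. \qed

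\subsection{Proof of Theorem~\ref{thm:sqrt}}\label{app:sqrt}

We now use true mixtures of directions. The following lemma supplies the learner.

\begin{lemma}[Dimension-free regret]\label{lem:regret}
Let $T\ge2$, let $V$ be a finite set of unit vectors, and let $\mathcal G$ be a finite family of functions on $\R^d$. Suppose that each $g\in\mathcal G$ satisfies $g(0)=0$ and comes with vectors $y_1,\dots,y_m$ in the unit ball such that
\[
|g(v)-g(v')|\le\max_j|\ip{y_j}{v-v'}|\quad\text{for all }v,v'.
\]
There is a rule that chooses a distribution $\pi_t$ on $V$ from $g_1,\dots,g_{t-1}$ such that every sequence in $\mathcal G$ satisfies
\[
\max_{v\in V}\sum_{t\le T}g_t(v)-\sum_{t\le T}\E_{\pi_t}g_t\le C\sqrt{T\log(mT)}\,\log T.
\]
\end{lemma}

In round $t$, the aggregator obtains $\pi_t$ from the learner. It chooses the set $S_t$ of size $n-f$ that minimizes $\E_{\pi_t}a_{S_t}$, and outputs the average over $S_t$. The gain for the round is
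\[
g_t(v)=a_{S_t}(v)-L\,w_t(v),\qquad w_t(v)=\min_{|S|=n-f}a_S(v).
\]
Each $a_S$ is a seminorm bounded by $\max_{i,j}|\ip{x_i-x_j}{v}|$. Hence $g_t/(2L+2)$ satisfies the Lipschitz condition of Lemma~\ref{lem:regret}, with the $n^2$ vectors $(x_i-x_j)/2$.

To obtain finite families, let $V$ be a $1/T$-net of the sphere. Give the learner the gain computed after rounding the reports to a $1/T$-net of the ball. These two approximations change each total gain by $O(L)$.

By the choice of $S_t$, we have $\E_{\pi_t}a_{S_t}\le\E_{\pi_t}a_{G_t}\le\E_{\pi_t}s_t$. Every set of $n-f$ reports contains $n-2f$ uncorrupted ones, so $w_t(v)\ge\min_{|J|=n-2f}a^*_J(v)$. Since $\pi_t$ is determined by the past, Assumption~\ref{asmp:spread} shows that $\E_{\pi_t}g_t$ has nonpositive conditional mean. By Azuma's inequality, with probability at least $1-\beta$,
\[
\sum_{t\le T}\E_{\pi_t}g_t\le CL\sqrt{T\log(1/\beta)}.
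\]
Also $w_t\le a_{G_t}\le s_t$. On the event above, Lemma~\ref{lem:regret} therefore gives, for all unit $v$,
\[
\sum_{t\le T}a_{S_t}(v)\le L\sum_{t\le T}s_t(v)+CL\big(\sqrt T\log^{3/2}(nT)+\sqrt{T\log(1/\beta)}\big).
\]
The theorem follows from \eqref{eq:error}. \qed

\subsubsection{Proof of Lemma~\ref{lem:regret}}

Rakhlin, Sridharan and Tewari \cite{rst} show that the minimax regret in this game is at most twice the sequential Rademacher complexity
\[
R=\sup\ \E\max_{v\in V}\sum_{t\le T}\epsilon_tg_t(v).
\]
Here the $\epsilon_t$ are independent uniform signs. The supremum is over all ways of choosing $g_t\in\mathcal G$ as a function of $\epsilon_1,\dots,\epsilon_{t-1}$. Fix one such choice, and let $y_{t,j}$ be the vectors that come with $g_t$. We bound $R$ by chaining, with covers indexed by lists of mistakes as in \cite{bps}.

Let $\ell=\lceil\frac12\log_2T\rceil$. For $1\le k\le\ell$, a \emph{level-$k$ list} consists of at most $4^k$ triples $(t,j,\pm)$. It defines a sequence $u^k_t$ that starts at $0$ and moves by $\pm2^{-k}y_{t,j}$ after each listed round $t$. There are at most $(2mT+1)^{4^k}$ such lists. Set $u^0_t=0$.

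Fix $v$ and the signs. At level $k$, list round $t$ whenever $|\ip{y_{t,j}}{v-u^k_t}|>2^{-k}$ for some $j$. Use one such $j$ and the sign of that inner product. Each move lowers $\|v-u^k_t\|^2$ by at least $4^{-k}$, so this produces a valid list. In every unlisted round, $|g_t(v)-g_t(u^k_t)|\le2^{-k}$. This inequality also holds for $k=0$.

For an arbitrary tuple of lists at levels $1,\dots,k$, define $\Delta^k_t$ as follows. It is zero if any of these lists contains round $t$. Otherwise it is $g_t(u^k_t)-g_t(u^{k-1}_t)$, truncated to $[-3\cdot2^{-k},3\cdot2^{-k}]$. For a fixed tuple, $\Delta^k_t$ depends only on $\epsilon_1,\dots,\epsilon_{t-1}$. There are at most $(2mT+1)^{2\cdot4^k}$ tuples. The maximal inequality for sub-Gaussian variables gives
\[
\E\max_{\text{tuples}}\sum_t\epsilon_t\Delta^k_t\le6\sqrt{T\log(2mT+1)}.
\]

For the lists built from $v$, the truncation has no effect. Let $k(t)$ be the largest $k\le\ell$ such that round $t$ is unlisted at levels $1,\dots,k$. The sum $\sum_k\Delta^k_t$ telescopes to $g_t(u^{k(t)}_t)$, which is within $2^{-k(t)}$ of $g_t(v)$. For $k<\ell$, at most $4^{k+1}$ rounds have $k(t)=k$. Thus
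\[
\sum_t2^{-k(t)}\le T2^{-\ell}+\sum_{k<\ell}4^{k+1}2^{-k}\le9\sqrt T.
\]
We conclude that $R\le9\sqrt T+6\ell\sqrt{T\log(2mT+1)}$. \qed

\subsubsection{When Assumption~\ref{asmp:spread} holds}

\begin{lemma}\label{lem:spread}
Assumption~\ref{asmp:sos}, with $\kappa\ge3$ and $\alpha\le1/(1024\kappa)$, implies Assumption~\ref{asmp:spread} with $L=(4\kappa)^{3/4}$. If every $P_t$ is log-concave and $n\ge2f+2$, then Assumption~\ref{asmp:spread} holds with $L=C(1-2\alpha)^{-5/2}$.
\end{lemma}

\begin{proof}
The claim is trivial if $\sigma(v)=0$, so scale $v$ to have $\sigma(v)=1$.

For the first statement, let $b$ be the minimum of $b_J(v)$ over sets $J$ of $n-2f$ clean reports. It is a lower bound on $\min_Ja^*_J(v)$. As in Lemma~\ref{lem:compare}, $b^2\ge b_*^2-2\sqrt\alpha\,s^2$. Since $\E s^4\le4\kappa$, we get $\E b^2\ge2(1-1/n)-4\sqrt{\alpha\kappa}\ge1$. Also $\E b^4\le4\kappa$. H\"older's inequality gives $\E b\ge(\E b^2)^{3/2}(\E b^4)^{-1/2}\ge(4\kappa)^{-1/2}$, while $\E s\le(4\kappa)^{1/4}$.

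For the second statement, recall that a log-concave law on $\R$ with unit variance has density at most $1$ and fourth central moment at most $C$. In particular $\E s\le C$. Let $m=n-2f$ and $\varepsilon=m^2/(16n^2)$. Call an ordered pair of distinct clean reports \emph{close} if their projections differ by at most $\varepsilon$. The expected number of close pairs is at most $2\varepsilon n^2=m^2/8$. So with probability at least $1/2$ there are at most $m^2/4$ of them. Every $J$ of size $m\ge2$ contains at least $m^2/2$ ordered pairs of distinct reports. On this event, $a^*_J(v)\ge\varepsilon(m^2/4n^2)^{1/4}$ for every such $J$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The instance.}
Let $(u,v)$ be a uniformly random orthonormal pair. The clean reports are $x^*_i=(u+z_i)/2$, where the $z_i$ are independent and uniform on the unit sphere of $\{u,v\}^\perp$. Both $u$ and $v$ are quiet. The fourth-moment form is a scalar multiple of $\sigma^4$ with factor less than $3$, so Assumption~\ref{asmp:sos} holds with $\kappa=3$.

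In each round, the adversary picks a uniformly random set $B$ of $f$ indices. Let $\nu$ be the normalized component of $\sum_{i\in B}z_i$ orthogonal to $\{z_i:i\notin B\}$. The adversary applies the reflection that exchanges $\nu$ and $v$. This reflection fixes $u$ and every report outside $B$, so the attack is allowed.

\paragraph{Proof of \eqref{eq:identity}.}
We use the following fact twice. If the law of a tuple of vectors is invariant under the orthogonal group, then it is determined by the law of the tuple's Gram matrix.

The tuples $(u,x_1,\dots,x_n,v)$ and $(u,x^*_1,\dots,x^*_n,\nu)$ have invariant laws and the same Gram matrix. Hence they have the same law. For any randomized rule $F$ with values in the unit ball,
\begin{equation}\label{eq:swap}
\E\ip{F(x)}{v}=\E\ip{F(x^*)}{\nu},\qquad\E\ip{F(x)}{u}=\E\ip{F(x^*)}{u}.
\end{equation}

Write $\approx$ for equality up to $n^Cd^{-1/3}$. By Chebyshev's inequality, all $|\ip{z_i}{z_j}|$ with $i\ne j$ are at most $d^{-1/3}$, except with probability $O(n^2d^{-1/3})$. On this event, $\nu\approx f^{-1/2}\sum_{i\in B}z_i$. Since $B$ is independent of $u$ and the $z_i$,
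\begin{equation}\label{eq:average}
\E\ip{F(x^*)}{\nu}\approx\frac{\sqrt f}{n}\,\E\Big\langle F(x^*),\sum_iz_i\Big\rangle.
\end{equation}

Let $w=u-\sum_iz_i$. On the same event, $\ip{w}{x^*_i}\approx0$ for each $i$, and the Gram matrix of the $x^*_i$ is at least $I/8$. So the component of $w$ in the span of the $x^*_i$ is $\approx0$. Now apply the orthogonal map that fixes this span and negates its complement. By the fact above, it preserves the law of $(u,z_1,\dots,z_n)$. It fixes $x^*$ and negates the remaining component of $w$, which therefore has conditional mean zero given $x^*$. Thus $\E\ip{F(x^*)}{w}\approx0$. Together with \eqref{eq:swap} and \eqref{eq:average}, this proves \eqref{eq:identity}.

\paragraph{Part (a).}
Choose the integer $C_1$ so that the right side of \eqref{eq:identity} is at most $1/(4n)$. Let $p=\E\ip{\hat\mu_t}{u}$. The clean average has projection $1/2$ on $u$ and projection $0$ on $v$. Hence
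\begin{equation}\label{eq:either}
\E|\ip{e_t}{u}|+\E|\ip{e_t}{v}|\ge\Big|p-\frac12\Big|+\frac{\sqrt f}{n}|p|-\frac1{4n}\ge\frac{\sqrt f}{4n}.
\end{equation}
Summing over $t$ gives $2\,\E\Lambda_T\ge T\sqrt f/(4n)$.

\paragraph{Part (b).}
Take $T$ orthogonal subspaces of dimension $n^{C_1}$. In round $t$, run an independent copy of the construction in the $t$-th subspace, with pair $(u_t,v_t)$. The past is independent of this copy. So the component of $\hat\mu_t$ in the $t$-th subspace is a randomized function of the current reports, and \eqref{eq:either} holds for $(u_t,v_t)$.

For any signs $\epsilon_k$, the vectors $T^{-1/2}\sum_k\epsilon_ku_k$ and $T^{-1/2}\sum_k\epsilon_kv_k$ are quiet. For uniform signs and any numbers $c_k$, we have $\E|\sum_k\epsilon_kc_k|\ge|c_t|$ for each $t$. Averaging over the signs gives
\[
2\,\E\Lambda_T\ge T^{-1/2}\sum_{t\le T}\big(\E|\ip{e_t}{u_t}|+\E|\ip{e_t}{v_t}|\big)\ge\frac{\sqrt{fT}}{4n},
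\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

Suppose such an aggregator exists. We build a test that contradicts Conjecture~\ref{conj} with $\rho=\alpha_0/2$. It uses $nT$ samples $z_{t,i}$, and $nT\le d^{2-\varepsilon}$ for some fixed $\varepsilon>0$ and all large $T$.

\paragraph{The test.}
Draw independent $m_t\sim\mathcal N(0,I_d)$ and put $r_{t,i}=m_t+z_{t,i}$. Run the aggregator on the vectors $r_{t,i}/(4\sqrt d)$, projected onto the unit ball. Let $\vartheta=d^{-1/2}$, and define
\[
\xi_t=\frac{\sum_iz_{t,i}-m_t}{\sqrt{n+1}},\qquad
\omega_t=\sqrt{n+1}\,\big(4\sqrt d\,\hat\mu_t-m_t\big),
\]
\[
Q(w)=\sum_{t\le T}\big(\ip{\omega_t}{w}\ip{\xi_t}{w}+\vartheta\ip{\omega_t}{w}^2\big).
\]
Declare ``planted'' if $\min_{\|w\|=1}Q(w)\le T/8$. This is an eigenvalue computation.

\paragraph{The null case.}
The vector $\xi_t$ is standard Gaussian and uncorrelated with every $r_{t,i}$. It is therefore independent of the past, the current $r_{t,i}$, and the aggregator's randomness. These determine the difference
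\[
\omega_t-\xi_t=4\sqrt{d(n+1)}\,\hat\mu_t-(n+1)^{-1/2}\sum_ir_{t,i}.
\]
Fix a unit vector $w$. Conditionally, the $t$-th term of $Q(w)$ has the form $Y=(c+g)g+\vartheta(c+g)^2$, where $c$ is fixed and $g\sim\mathcal N(0,1)$. With $D=1+2\vartheta+2\vartheta^2$, a Gaussian integral gives
\[
\E e^{-\vartheta Y}=D^{-1/2}\exp\Big(\vartheta^2c^2\Big(\frac{(1+2\vartheta)^2}{2D}-1\Big)\Big)\le D^{-1/2}\le e^{-\vartheta/2}.
\]
Hence $\Pr(Q(w)\le T/4)\le e^{-\vartheta T/4}$.

With probability $1-o(1)$, the form $Q$ has operator norm polynomial in $T$. A net of the sphere with $e^{O(d\log T)}$ points then approximates its minimum to within $T/8$. Since $\gamma<1/6$, we have $d\log T=o(\vartheta T)$. A union bound shows that the test declares ``null'' with probability $1-o(1)$.

\paragraph{The planted case.}
We compare the simulation with a valid instance. In that instance, $m_t$ is conditioned on $\|m_t\|\le2\sqrt d$. The law $P_t$ is that of $(m_t+z^\perp)/(4\sqrt d)$, with $z^\perp$ conditioned on $\|z^\perp\|\le2\sqrt d$. The centered law is rotation invariant in $v^\perp$, and its fourth-moment form is $(3+o(1))\sigma_t^4$. So Assumption~\ref{asmp:sos} holds with $\kappa=4$, and $v$ is quiet.

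The adversary draws $(b,g)$ for each client. If at most $f$ of the $b$'s equal $1$, it adds $\rho^{-1/2}bg\,v/(4\sqrt d)$ to each report and projects onto the ball. Otherwise it does nothing. By the Chernoff bound, the latter has probability at most $e^{-\alpha_0n/6}\le T^{-2}$ per round. Each norm condition fails with probability $e^{-\Omega(d)}$. The simulation and this instance can thus be coupled to agree in all rounds with probability $1-o(1)$.

When they agree, $\ip{\omega_t}{v}=4\sqrt{d(n+1)}\,\ip{e_t}{v}$. The assumed leakage bound and Markov's inequality give, with probability $1-o(1)$,
\[
\sum_{t\le T}|\ip{\omega_t}{v}|\le T^{1-\gamma/3}.
\]
Given $v$ and the $b$'s, each $\ip{\xi_t}{v}$ is a centered Gaussian with variance at most $1/\rho$. So $\max_t|\ip{\xi_t}{v}|=O(\sqrt{\log T})$ with probability $1-o(1)$. Also $\vartheta\|\omega_t\|\le6\sqrt{n+1}=O(\sqrt{\log T})$. Therefore
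\[
|Q(v)|=O\big(T^{1-\gamma/3}\sqrt{\log T}\big)=o(T),
\]
and the test declares ``planted'' with probability $1-o(1)$. This contradicts Conjecture~\ref{conj}. \qed

\end{document}
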